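# Minimax prediction of censored claims from the amount already paid

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a snapshot of an insurance portfolio, a settled claim shows its final amount and an open claim shows the amount paid so far. The two are never seen together, so the regression of one on the other is not identified. We determine the prediction rule with the smallest worst-case risk over all models compatible with the data. For every regular submodular loss, it is obtained by matching paid and final amounts in last-in-first-out order and fitting an isotonic regression to the matched pairs. Monotonicity is a conclusion and is not assumed. For the squared loss, the rule is unique and gives the correct expected total reserve in every compatible model. We estimate it by trees with Kaplan–Meier weights, prove an oracle inequality, and show that the optimal rate on a tree with $K$ leaves is $\sqrt{K/n}$.

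**MSC subject classifications:** Primary 62N01, 62C20, 62G08; secondary 62P05, 49Q22.

**Keywords and phrases:** Censoring, claim reserving, directional coupling, isotonic regression, regression tree.

## Introduction

The final amount $M$ of an insurance claim becomes known only after a settlement delay $T$. Lopez, Milhaud and Thérond (2016), LMT below, adapted regression trees to this form of censoring by means of Kaplan–Meier weights. In their Section 5.2, an open claim of age $y$ and covariates $\mathbf x$, on which an amount $a$ has already been recorded, is predicted by
$$E[M\mid M>a,\ T>y,\ \mathbf X=\mathbf x].$$
This formula leads to a question: how should the amount already paid be used? In their framework each claim contributes one amount, either partial or final. The data therefore identify the law of the paid amount and the law of the final amount, but about their dependence we only know that the first cannot exceed the second.

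We show that the displayed formula is biased upwards, and we find the rule that is minimax over all compatible models. We then estimate this rule at the optimal rate, which is slower than the order $K/n$ on which the pruning penalty of LMT is based.

Reserving with weighted trees was developed further by Lopez, Milhaud and Thérond (2019) and examined by Pigeon and Cossette (2025). Methods such as that of Richman and Wüthrich (2026) use individual payment histories, which are unavailable here. It has been known since Lin et al. (1997) that accumulated cost is an informative censoring variable for final cost.

The closest mathematical work concerns couplings under an order constraint. The last-in-first-out coupling appears in Rogers (1999) and Arnold, Molchanov and Ziegel (2020). Nutz and Wang (2022) proved that it maximizes the expectation of every submodular function, and Côté and Wang (2026) solved the corresponding problem for exceedance probabilities of the difference. Without the order constraint, Kaji and Cao (2023) bound conditional means over subgroups. These results bound a given functional. We minimize the bound over all measurable prediction rules, most of which produce functionals that are not submodular. To our knowledge, neither this problem nor its estimation rate has been treated before.

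The minimax viewpoint is that of Grünwald and Dawid (2004). It was applied to coarsened observations by van Ommen et al. (2016), where the law of the observed message is left free. In our problem that law is known, and it determines the solution.

Section 1 sets up the problem and Section 2 solves it. Section 3 treats estimation. Section 4 considers payment patterns that do not change over time. The lemmas are proved in the appendices.

## 1. Observations and prediction problem

### 1.1. Censored claims with partial payments

A claim has a final amount $M\in[0,1]$, the unit being the policy limit, a settlement delay $T\ge0$ and covariates $\mathbf X\in\mathbb R^d$. Its cumulative payments $(A_t)_{t\ge0}$ are nonnegative, nondecreasing, and equal to $M$ for $t\ge T$. Its age when the database is extracted is $C$. We observe $n$ independent copies of $(N,Y,\delta,\mathbf X)$, where
$$Y=\min(T,C),\qquad \delta=\mathbf 1_{T\le C},\qquad N=A_Y .$$

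**Assumption 1.** *The variable $C$ is independent of $(M,T,\mathbf X)$. There are constants $\tau$ and $c_G>0$ such that $T\le\tau$ almost surely and $\mathbb P(C\ge\tau)\ge c_G$.*

The independence condition is the one adopted in Section 5.2 of LMT. It allows the timing of payments to vary between generations of claims. The second condition plays the role of their truncation. Together they identify the law $F$ of $(M,T,\mathbf X)$ by inverse probability weighting.

Put $Z=(Y,\mathbf X)$ and $\rho(dz)=\mathbb P(\delta=0,Z\in dz)$. Let $\mu_z$ and $\nu_z$ be the laws of $N$ and $M$ given $\delta=0$ and $Z=z$. The first is observable. The second is identified, because for $z=(y,\mathbf x)$ it is the law of $M$ given $T>y$ and $\mathbf X=\mathbf x$.

Write $\mathcal D(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$ carried by $\{(a,m):a\le m\}$. It is nonempty exactly when $\mu\le_{st}\nu$, that is, when the distribution functions satisfy $F_\mu\ge F_\nu$.

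Call a model *compatible* if it satisfies Assumption 1 and gives the observations their true law. In a compatible model, the law $Q_z$ of $(N,M)$ given $\delta=0$ and $Z=z$ belongs to $\mathcal D(\mu_z,\nu_z)$. Conversely, every measurable family $Q_z\in\mathcal D(\mu_z,\nu_z)$ occurs. To see this, keep $(M,T,\mathbf X,C)$, draw $N$ on $\{\delta=0\}$ from the conditional law of $Q_Z$ given $M$, and on this event set $A_t=N$ for $t<T$.

### 1.2. Loss functions and worst-case risk

A *rule* is a Borel function $\pi(a,z)$ with values in $[0,1]$. For a loss $\phi$, define
$$\bar R(\pi)=\sup E\big[(1-\delta)\,\phi(M,\pi(N,Z))\big],\qquad R^*=\inf_\pi\bar R(\pi),$$
where the supremum is over compatible models.

**Assumption 2.** *The loss $\phi$ is continuous on $[0,1]^2$, the function $\phi(1,\cdot)$ has bounded variation, and for $m\le m'$ and $\gamma\le\gamma'$,*
$$\phi(m,\gamma)+\phi(m',\gamma')\le\phi(m,\gamma')+\phi(m',\gamma).$$

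Both losses considered by LMT, squared and quantile, satisfy this assumption. It provides a finite positive measure $\kappa$, which charges no horizontal or vertical line, such that
$$\kappa([m,1]\times[0,\gamma])=\phi(m,\gamma)-\phi(m,0)-\phi(1,\gamma)+\phi(1,0).$$
Let $\|\phi\|$ be the mass of $\kappa$ plus the total variation of $\phi(1,\cdot)$. If $\Pi$ is a finite measure for a prediction $\Gamma$ and an amount $M$, Fubini's theorem gives
$$\int[\phi(M,\Gamma)-\phi(M,0)]\,d\Pi=\int\Pi(\Gamma>u)\,\phi(1,du)+\int\Pi(\Gamma>u,M\le v)\,\kappa(dv,du).\tag{1.1}$$
Thus, for fixed marginals, the risk increases with the masses $\Pi(\Gamma>u,M\le v)$.

### 1.3. Conditioning on the paid amount as a lower bound

Let $\pi_{\rm LMT}(a,z)$ be the mean of $\nu_z$ conditioned on $(a,1]$, with the value $a$ if this set is null. This is formula (5.1) of LMT.

**Proposition 1.** *In every compatible model,*
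$$E[(1-\delta)\pi_{\rm LMT}(N,Z)]\ge E[(1-\delta)M].$$
*The inequality is strict if $0<\nu_Z([0,N])<1$ with positive probability on $\{\delta=0\}$.*

*Proof.* The value $\pi_{\rm LMT}(a,z)$ is at least the mean of $\nu_z$, and is strictly larger when $0<\nu_z([0,a])<1$. Integrate with respect to $\mu_z(da)\rho(dz)$. □

Apart from degenerate cases, $\pi_{\rm LMT}$ is therefore the regression function of no compatible model.

## 2. The minimax rule

### 2.1. Matching by priority

The next lemma assigns the smallest admissible final amounts to the claims with the largest values of a score $L$. It is the output formula of a priority queue, and a version of Lemmas 3.1 and 3.2 of Nutz and Wang (2022). Appendix A contains a direct proof.

**Lemma 1.** *Let $\mu\le_{st}\nu$ be probability measures on $[0,1]$, and let $(N,L)$ be a pair of real random variables with $N\sim\mu$. Every $M\sim\nu$ with $M\ge N$ satisfies*
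$$\mathbb P(L>u,M\le v)\le\inf_{s\le v}\big\{\mathbb P(L>u,N\le s)+\nu((s,v])\big\}.\tag{2.1}$$
*On an enlarged probability space, some such $M$ gives equality for all $u,v$. The construction is measurable in any parameter on which the laws depend measurably.*

Here $s$ ranges over real numbers. By scaling, the lemma applies to measures of equal finite mass on any compact interval.

Let $Q_*=Q_*(\mu,\nu)$ be the coupling obtained with $L=N$. For every interval $U=(u,1]$, and by a limit for $U=[u,1]$,
$$Q_*(N\in U,M\le v)=\inf_{s\le v}\big\{\mu(U\cap[0,s])+\nu((s,v])\big\}=\max_{Q\in\mathcal D(\mu,\nu)}Q(N\in U,M\le v).\tag{2.2}$$
This is the optimal directional coupling of Nutz and Wang. For atoms of equal mass, it treats paid amounts as opening parentheses and final amounts as closing ones, and matches them in the usual way.

### 2.2. Reduction to an isotonic problem

Let $\mathcal H$ be the set of nondecreasing maps from $[0,1]$ to $[0,1]$, and put
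$$J(h;\mu,\nu)=\int\phi(m,h(a))\,Q_*(da,dm),\qquad V(\mu,\nu)=\min_{h\in\mathcal H}J(h;\mu,\nu).$$
The minimum is attained by Helly's selection theorem.

**Theorem 1.** *Let Assumption 2 hold and let $\mu\le_{st}\nu$.*

*(i) For $h\in\mathcal H$, the largest value of $\int\phi(m,h(a))\,dQ$ over $\mathcal D(\mu,\nu)$ is $J(h;\mu,\nu)$.*

*(ii) With the infimum taken over all Borel maps $g:[0,1]\to[0,1]$,*
$$\inf_g\ \sup_{Q\in\mathcal D(\mu,\nu)}\int\phi(m,g(a))\,dQ=V(\mu,\nu).$$

*(iii) Under Assumption 1, $R^*=\int V(\mu_z,\nu_z)\,\rho(dz)$.*

The coupling $Q_*$ is in general not the worst case for a nonmonotone rule. It may even make $M$ a function of $N$. The proof therefore builds a separate coupling against each rule.

*Proof.* Part (i) follows from (1.1) and (2.2), applied to $U=\{h>u\}$.

For (ii), fix $g$ and let $Q_g$ be the coupling given by Lemma 1 with $L=g(N)$. Now take $(N,M)\sim Q_*$ and an independent variable $\zeta$, uniform on $[0,1]$. The variable
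$$\xi=F_\mu(N-)+\zeta\,\mu(\{N\})$$
is uniform, and $\{N\le s\}=\{\xi\le F_\mu(s)\}$ almost surely. Let $q$ be the quantile function of $g(N)$, with $q(0)=0$. Then $\Gamma=q(\xi)$ has the law of $g(N)$. With $p=\mu(g>u)$,
$$\mathbb P(\Gamma>u,N\le s)=(p+F_\mu(s)-1)_+\le\mu(\{g>u\}\cap[0,s]).$$
The inequality (2.1) with $L=\Gamma$, followed by its equality case for $Q_g$, gives
$$\mathbb P(\Gamma>u,M\le v)\le Q_g(g(N)>u,M\le v).$$
By (1.1), $\int\phi(m,g(a))\,dQ_g\ge E\,\phi(M,\Gamma)$.

We have $\Gamma=h_\zeta(N)$, where $h_t(a)=q(F_\mu(a-)+t\mu(\{a\}))$ belongs to $\mathcal H$ for every $t\in[0,1]$. Since $\zeta$ is independent of $(N,M)$,
$$E\,\phi(M,\Gamma)=\int_0^1J(h_t;\mu,\nu)\,dt\ge V(\mu,\nu).$$
Together with (i), this proves (ii).

For (iii), the couplings built against $\pi(\cdot,z)$ are measurable in $z$, so they define a compatible model. Hence $\bar R(\pi)\ge\int V(\mu_z,\nu_z)\,d\rho$ for every rule $\pi$.

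For the converse, let $\mathcal H_0\subset\mathcal H$ be the countable set of finite sums $\sum_jc_j\mathbf 1_{a>s_j}$ with rational $c_j\ge0$ and rational $s_j$, possibly negative. It is dense in $\mathcal H$ for every $L^1(\mu)$, so $V$ is also the infimum of $J$ over $\mathcal H_0$. Taking for $\pi(\cdot,z)$ the first $\varepsilon$-optimal element of $\mathcal H_0$ defines a measurable rule. By (i), $\bar R(\pi)\le\int V(\mu_z,\nu_z)\,d\rho+\varepsilon$. □

### 2.3. Mean regression

The isotonic regression of $f\in L^2(\mu)$ is its projection $f^\uparrow$ on the nondecreasing functions. This operation is continuous in $L^2(\mu)$ and preserves integrals and order. It also satisfies
$$\int_{\{f^\uparrow>\lambda\}}f^\uparrow\,d\mu=\int_{\{f^\uparrow>\lambda\}}f\,d\mu\quad\text{for all }\lambda;\tag{2.3}$$
see Brunk (1965).

Define $\pi^*(\cdot,z)$ as the isotonic regression in $L^2(\mu_z)$ of
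$$a\mapsto E_{Q_*(\mu_z,\nu_z)}[M\mid N=a].$$
A jointly measurable version is obtained by projecting on the rules that are nondecreasing in $a$, for the norm $\|f\|^2=E[(1-\delta)f(N,Z)^2]$. The selection argument above shows that this projection is optimal for almost every $z$.

**Theorem 2.** *Let Assumption 1 hold and let $\phi(m,\gamma)=(m-\gamma)^2$.*

*(i) The rule $\pi^*$ is minimax, and $\bar R(\pi)\ge R^*+\|\pi-\pi^*\|^2$ for every rule $\pi$.*

*(ii) In some compatible model, $\pi^*(N,Z)=E[M\mid N,Z,\delta=0]$. In particular, $\pi^*(N,Z)\ge N$ almost surely on $\{\delta=0\}$, and $\int\pi^*(a,z)\,\mu_z(da)=\int m\,\nu_z(dm)$ for almost every $z$.*

*(iii) Let $r$ be the regression function of any compatible model. For almost every $z$ and every continuous convex $\psi$,*
$$\int\psi(\pi^*(a,z))\,\mu_z(da)\le\int\psi(r(a,z))\,\mu_z(da).$$

*Proof.* The rule $\pi^*(\cdot,z)$ minimizes $J(\cdot\,;\mu_z,\nu_z)$ over $\mathcal H$, so $\pi^*$ is minimax by Theorem 1.

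Let $\mathcal R$ be the set of compatible regression functions. The measures $Q_z(da,dm)\rho(dz)$ are exactly those carried by $\{a\le m\}$ with the prescribed $(a,z)$- and $(m,z)$-marginals. They form a convex and weakly compact set. The regression function of such a measure $Q$ is characterized by $\langle f,r\rangle=\int f(a,z)\,m\,dQ$ for all bounded continuous $f$. Hence $\mathcal R$ is convex and closed.

Let $r_0$ be the element of $\mathcal R$ of smallest norm, so that $\langle r_0,r\rangle\ge\|r_0\|^2$ on $\mathcal R$. With $b=E[(1-\delta)M^2]$,
$$\bar R(\pi)=\sup_{r\in\mathcal R}\big\{b-2\langle\pi,r\rangle+\|\pi\|^2\big\}.$$
It follows that $\bar R(r_0)=b-\|r_0\|^2$ and that $\bar R(\pi)\ge\bar R(r_0)+\|\pi-r_0\|^2$. Thus $r_0$ is the only minimax rule and $r_0=\pi^*$. This proves (i) and (ii).

For (iii), fix $z$, drop it from the notation, and let $U=\{\pi^*>\lambda\}$. By (2.3) and then (2.2),
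$$\int(\pi^*-\lambda)_+\,d\mu=E_{Q_*}[(M-\lambda)\mathbf 1_{N\in U}]\le\int_U(r-\lambda)\,d\mu\le\int(r-\lambda)_+\,d\mu.$$
Since $\pi^*$ and $r$ have the same mean, this is the convex order. □

**Remark 2.1.** Part (iii) has classical finite-dimensional relatives. Achievable mean waiting times in a queue form a base polytope (Coffman and Mitrani (1980)), and the point of smallest norm of such a polytope is also its most balanced point (Fujishige (1980)). Theorem 1 gives the explicit form of the solution and extends it to other losses.

### 2.4. Quantile regression

One predictive distribution solves all the quantile problems at once. It is the isotonic distributional regression, in the sense of Henzi, Ziegel and Gneiting (2021), of the coupling $Q_*$. We again fix $z$.

**Proposition 2.** *Let $S(\cdot,v)$ be the isotonic regression of $a\mapsto Q_*(M>v\mid N=a)$. A version of $S$ is the conditional survival function of a coupling $Q^\circ\in\mathcal D(\mu,\nu)$. For every $\beta\in(0,1)$, its conditional $\beta$-quantile is minimax for the loss $\phi(m,\gamma)=(m-\gamma)(\beta-\mathbf 1_{m\le\gamma})$.*

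*Proof.* Choose versions in $\mathcal H$ for rational $v$, equal to $1$ for $v<0$ and to $0$ for $v\ge1$. Define $S(a,v)$ as their supremum over rational $v'>v$. This is a survival function in $v$. It is a version of the isotonic regression for every $v$, by continuity and preservation of order.

Preservation of integrals shows that the second marginal of $Q^\circ$ is $\nu$. Preservation of order gives $S(a,v)\ge\mathbf 1_{a>v}$ almost everywhere, so $Q^\circ\in\mathcal D(\mu,\nu)$.

The quantile $q_\beta(a)=\inf\{v:S(a,v)\le1-\beta\}$ belongs to $\mathcal H$, and $\{q_\beta>u\}=\{S(\cdot,u)>1-\beta\}$. By (2.3), the event $\{q_\beta(N)>u,\ M\le u\}$ has the same probability under $Q^\circ$ and $Q_*$. For this loss $\kappa$ is carried by the diagonal, so by (1.1) the rule $q_\beta$ has the same risk under both couplings. This is its worst-case risk by Theorem 1(i), and no rule has a smaller risk under $Q^\circ$. □

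### 2.5. An example

After a change of monetary unit, let $\mu$ be uniform on $[0,1]$ and $\nu$ uniform on $[0,b]$, with $b>1$. The coupling $Q_*$ leaves the common part of the two laws in place (Nutz and Wang (2022), Proposition 2.6) and reverses the order of the rest. Given $N=a$, it sets $M=a$ with probability $1/b$ and $M=b-(b-1)a$ otherwise. The conditional mean is $b-1+(2-b)a$. Therefore
$$\pi^*(a)=\begin{cases}b-1+(2-b)a&\text{if }b\le2,\\ b/2&\text{if }b\ge2.\end{cases}$$
The paid amount is used only when more than half of the expected cost has been paid.

Table 1 compares five rules for $b=3/2$, where the true mean outstanding amount is $1/4$. By Theorem 1(i), an affine rule of slope $\lambda\ge0$ has worst-case risk $(9/4-\lambda+\lambda^2)/12$ plus its squared bias.

**Table 1.** *Exact values in the uniform example with $b=3/2$.*

| Rule | Prediction | Mean reserve | Worst-case risk |
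|---|---|---|---|
| Minimax | $1/2+a/2$ | $1/4$ | $8/48$ |
| Paid amount ignored | $3/4$ | $1/4$ | $9/48$ |
| Additive | $1/4+a$ | $1/4$ | $9/48$ |
| $\pi_{\rm LMT}$ | $3/4+a/2$ | $1/2$ | $11/48$ |
| Multiplicative | $3a/2$ | $1/4$ | $12/48$ |

## 3. Estimation by trees with Kaplan–Meier weights

### 3.1. The procedure

In this section the distribution function $G$ of $C$ is continuous. A tree $\mathcal S$ is a partition of $\mathbb R^+\times\mathbb R^d$ into $K(\mathcal S)$ leaves $\mathcal T_l$, obtained by successive threshold splits on single coordinates.

**Step 0: weights.** Let $\hat G$ be the Kaplan–Meier estimator of $G$. As in LMT, let $\hat F$ put mass $W_{i,n}=\delta_i\,n^{-1}[1-\hat G(Y_i-)]^{-1}$ at $(N_i,Y_i,\mathbf X_i)$.

**Step 1: marginals.** For a set $B$ of triples (amount, age, covariates), put
$$\mu(B)=\mathbb P(\delta=0,(N,Z)\in B),\qquad\nu(B)=\mathbb P(\delta=0,(M,Z)\in B).$$
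Let $B^y=\{(m,t,\mathbf x):t>y,\ (m,y,\mathbf x)\in B\}$. With $0/0=0$, define
$$\hat\mu(B)=\frac1n\sum_{i=1}^n(1-\delta_i)\mathbf 1_B(N_i,Z_i),\qquad\hat\nu(B)=\frac1n\sum_{i=1}^n(1-\delta_i)\frac{\hat F(B^{Y_i})}{\hat F(T>Y_i)}.$$
Write $\mu_l=\mu(\cdot\times\mathcal T_l)$, and define $\nu_l,\hat\mu_l,\hat\nu_l$ in the same way.

**Step 2: matching.** The measures $\hat\mu_l$ and $\hat\nu_l$ need not be ordered or have equal mass. Add to $\hat\mu_l$ an atom of mass $\hat\nu_l([0,1])$ at $-1$, and to $\hat\nu_l$ an atom of mass $\hat\mu_l([0,1])$ at $1$. The enlarged measures have equal mass and are ordered. Let $\hat Q_l$ be the restriction of their coupling $Q_*$ to $\{a\ge0\}$. After sorting, it is computed in one pass with a stack.

**Step 3: isotonic fit.** Let $\hat h_l$ minimize over $\mathcal H$ the criterion
$$\hat J_l(h)=\int[\phi(m,h(a))-\phi(m,0)]\,d\hat Q_l .$$
Set $\hat\pi^{\mathcal S}(a,z)=\sum_l\hat h_l(a)\mathbf 1_{z\in\mathcal T_l}$ and $\hat V(\mathcal S)=\sum_l\hat J_l(\hat h_l)$.

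**Step 4: selection.** Let $\mathfrak S$ be a nonempty finite collection of trees. It may depend on the data, as do the subtrees of a greedily grown tree. Choose $\hat{\mathcal S}\in\mathfrak S$ minimizing $\hat V(\mathcal S)+\alpha\,p(\mathcal S)$, where
$$p(\mathcal S)=\sqrt{K(\mathcal S)\log\{2(d+1)K(\mathcal S)\}/n}.$$

### 3.2. Risk bounds and consistency

Let $V(\mathcal S)=\sum_lV(\mu_l,\nu_l)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $G$ continuous. Put $\alpha_0=\mathcal C\|\phi\|/c_G$, where $\mathcal C$ is a sufficiently large absolute constant.*

*(i) For a fixed tree with $K$ leaves,*
$$E\,\bar R(\hat\pi^{\mathcal S})\le V(\mathcal S)+\alpha_0\sqrt{K/n}.$$

*(ii) For $\alpha\ge\alpha_0$,*
$$E\,\bar R(\hat\pi^{\hat{\mathcal S}})\le E\min_{\mathcal S\in\mathfrak S}\{V(\mathcal S)+2\alpha\,p(\mathcal S)\}+\alpha_0\,n^{-1/2}.$$

*(iii) We have $V(\mathcal S)\ge R^*$, with equality if $(\mu_z,\nu_z)$ is constant on each leaf. If $(\mathcal S_k)$ is a sequence of increasingly fine trees generating the Borel $\sigma$-field, then $V(\mathcal S_k)\to R^*$.*

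In particular, if each $\mathcal S_k$ belongs to $\mathfrak S$ for $n$ large enough, the expected worst-case risk tends to $R^*$. No smoothness in $z$ and no lower bound on the mass of the leaves is required.

*Proof.* With suprema over intervals $I$, put
$$\Delta_l=\sup_I|(\hat\mu_l-\mu_l)(I)|+\sup_I|(\hat\nu_l-\nu_l)(I)|,\qquad\Delta(\mathcal S)=\sum_l\Delta_l.$$
For $U\subset[0,1]$ and $v<1$, the atoms added in Step 2 do not enter formula (2.2). The masses of $\{N\in U,M\le v\}$ under $\hat Q_l$ and $Q_*(\mu_l,\nu_l)$ therefore differ by at most $\Delta_l$. The same holds for $\{N\in U\}$. Since $\kappa$ does not charge $\{v=1\}$, (1.1) gives
$$\sup_{h\in\mathcal H}\Big|\hat J_l(h)+\int\phi(m,0)\,d\nu_l-J(h;\mu_l,\nu_l)\Big|\le\|\phi\|\Delta_l.\tag{3.1}$$

In a compatible model, the law of $(N,M)$ on $\{\delta=0,Z\in\mathcal T_l\}$ belongs to $\mathcal D(\mu_l,\nu_l)$. By Theorem 1(i), for any $h_l\in\mathcal H$,
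$$\bar R\Big(\sum_lh_l\mathbf 1_{\mathcal T_l}\Big)\le\sum_lJ(h_l;\mu_l,\nu_l).\tag{3.2}$$
Let $b_0=E[(1-\delta)\phi(M,0)]$, which does not depend on the tree. From (3.1) and (3.2),
$$\bar R(\hat\pi^{\mathcal S})-\|\phi\|\Delta(\mathcal S)\ \le\ \hat V(\mathcal S)+b_0\ \le\ V(\mathcal S)+\|\phi\|\Delta(\mathcal S).$$
Part (i) now follows from Lemma 2 in Appendix A.

Let $\Xi=\sup_{\mathcal S}[\|\phi\|\Delta(\mathcal S)-\alpha p(\mathcal S)]_+$, the supremum being over all trees. The last display and the definition of $\hat{\mathcal S}$ give
$$\bar R(\hat\pi^{\hat{\mathcal S}})\le V(\mathcal S)+2\alpha p(\mathcal S)+2\Xi\quad\text{for all }\mathcal S\in\mathfrak S.$$
Lemma 2 bounds $E\,\Xi$, which proves (ii).

In (iii), the inequality follows from (3.2) and the equality case from Theorem 1(iii). The convergence is Lemma 4 in Appendix B. □

### 3.3. Optimality of the rate

The rate in Theorem 3(i) cannot be improved, even if the tree is known and the amounts take only three values.

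**Theorem 4.** *Let $1\le K\le n$. There are a tree with $K$ leaves and a finite family of models, with $d=1$, $G$ continuous, $c_G=1/2$ and $(\mu_z,\nu_z)$ constant on the leaves, such that for the squared loss every estimator $\hat\pi$ satisfies*
$$\max E[\bar R(\hat\pi)-R^*]\ \ge\ \max E\|\hat\pi-\pi^*\|^2\ \ge\ \frac1{400}\sqrt{\frac Kn}.$$
*The maxima are over the family.*

*Proof.* The first inequality is Theorem 2(i).

Take $T=1$, $C$ uniform on $[0,2]$, and $\mathbf X$ uniform on $[0,1]$. Cut $[0,1]$ into $K$ equal intervals to form the leaves. Let $\varepsilon=\frac14\sqrt{K/n}$ and $p=\frac12-\varepsilon$. On the points $(0,\frac12,1)$, consider the probability vectors
$$\mu=(2\varepsilon,\,p,\,p),\qquad\nu^0=(\varepsilon,\,\tfrac12,\,p),\qquad\nu^1=(\varepsilon,\,p,\,\tfrac12).$$
Both $\nu^0$ and $\nu^1$ dominate $\mu$. For $\theta\in\{0,1\}^K$, give leaf $l$ the marginals $(\mu,\nu^{\theta_l})$.

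The coupling $Q_*$ leaves the atoms of $\mu$ at $\frac12$ and $1$ in place. Half of the atom at $0$ also stays. The other half goes to $\frac12$ if $\theta_l=0$ and to $1$ if $\theta_l=1$. Both regression functions are nondecreasing, so on leaf $l$ we have $\pi^*(0,z)=(1+\theta_l)/4$.

Only settled claims in leaf $l$ carry information on $\theta_l$. Changing $\theta_l$ gives a Kullback–Leibler divergence between the sample laws equal to
$$\frac n{2K}\,\varepsilon\log\Big(1+\frac\varepsilon p\Big)\le\frac{2n\varepsilon^2}K=\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $\frac14$.

The event $\{\delta=0,N=0,Z\in\mathcal T_l\}$ has probability $\varepsilon/K$, and $(\gamma-\frac14)^2+(\gamma-\frac12)^2\ge\frac1{32}$ for every $\gamma$. Averaging over $\theta$, as in Assouad's lemma, each leaf contributes at least $\frac12\cdot\frac34\cdot\frac1{32}\cdot\frac\varepsilon K$ to $E\|\hat\pi-\pi^*\|^2$. The total is $\frac3{1024}\sqrt{K/n}$. □

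The slow rate arises because the prediction for a rare group of claims depends on a small difference between two large masses.

## 4. Stationary payment patterns

Call a model *stationary* if $C$ is independent of $(M,T,\mathbf X,(A_t))$. This reduces the set of compatible models, so the upper bounds on the risk obtained above remain valid. They may no longer be sharp, because older open claims now carry information about younger ones. We give the exact worst case for nondecreasing rules when ages are recorded in development periods.

Suppose that $C$ takes the values $t_1<\dots<t_k=\tau$, each with positive probability. We work conditionally on $\mathbf X$. The measures $\mu_j=\mathbb P(T>t_j,A_{t_j}\in\cdot)$ are identified. Put $\Lambda_k=0$ and, for $j<k$,
$$\Lambda_j(a,v)=\inf_{s\ge a}\big\{\mu_j([a,s))+\Lambda_{j+1}(s,v)+\mathbb P(t_j<T\le t_{j+1},\ s\le M<v)\big\}.$$

**Theorem 5.** *Suppose that the true model is stationary. Every compatible stationary model satisfies*
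$$\mathbb P(T>t_j,\ A_{t_j}\ge a,\ M<v)\le\Lambda_j(a,v),\tag{4.1}$$
*and one of them gives equality for all $j,a,v$. Among compatible stationary models, this one maximizes the risk of every rule that is nondecreasing in $a$, for every loss satisfying Assumption 2.*

For the squared loss, the minimax rule among nondecreasing rules is thus the isotonic regression, at each age, of $M$ on the paid amount in this model.

*Proof.* Reverse the order of the real line in Lemma 1 and take $L=-M$. We obtain the following statement. Given a pair $(A',M)$ and a law $\mu$ dominated by that of $A'$, every $A\sim\mu$ with $A\le A'$ satisfies
$$\mathbb P(A\ge a,M<v)\le\inf_{s\ge a}\big\{\mu([a,s))+\mathbb P(A'\ge s,M<v)\big\},\tag{4.2}$$
and some such $A$ gives equality for all $a,v$.

Apply this on the event $\{T>t_j\}$, with $A=A_{t_j}$ and $A'=A_{t_{j+1}}$. Since $A'=M$ when $T\le t_{j+1}$, backward induction gives (4.1).

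For equality, start from $(M,T)$ and $A_{t_k}=M$, and construct the payments backwards. Suppose that $A_{t_{j+1}}$ has been constructed. Its law on $\{T>t_j\}$ is
$$\mu_{j+1}+\mathbb P(t_j<T\le t_{j+1},M\in\cdot).$$
This is also its law in the true model, so it dominates $\mu_j$. On $\{T>t_j\}$, choose $A_{t_j}$ with law $\mu_j$ giving equality in (4.2), and elsewhere put $A_{t_j}=M$. Let payments occur only at the ages $t_j$ and at settlement, and draw $C$ independently. The resulting model is stationary and compatible, and gives equality in (4.1).

For a nondecreasing rule, the masses in the last integral of (1.1) are limits of masses of the form (4.1). This proves the last assertion. □

Iterated priority matchings also underlie the multiline queues of Ferrari and Martin (2007) and, for martingales, the obstructed shadows of Nutz, Stebegg and Tan (2020). Côté and Wang (2026) use intermediate marginals for a different objective.

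**Remark 4.1.** The reduction to nondecreasing rules in Theorem 1(ii) fails under stationarity. Take ages $1,2,3$. Let half of the claims have $T=3$, $M=1$ and no payment before settlement. Let the others have $A_1=\frac14$, $T=2$ and $M=\frac12$. Claims open at age $2$ have paid nothing, so stationarity forces them to be the ones that had paid nothing at age $1$. At age $1$, the decreasing rule $\pi(0)=1$, $\pi(\frac14)=\frac12$ is then exact in every compatible stationary model.

## Conclusion

When claims are seen in a single snapshot, the minimax use of the amount already paid consists of a last-in-first-out matching followed by an isotonic regression. For the squared loss, this rule removes the upward bias caused by conditioning on $\{M>a\}$. Kaplan–Meier weights estimate it at the optimal rate $\sqrt{K/n}$ on a given tree, and within a logarithmic factor when the tree is selected from the data.

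The results assume bounded amounts, no recoveries and sufficient follow-up. For stationary payment patterns, we have solved the problem among nondecreasing rules and for finitely many ages. An explicit solution over all rules remains open in that case.

## Appendix A: Main lemmas

*Proof of Lemma 1.* If $M\le v$, then either $N\le s$ or $M\in(s,v]$. This gives (2.1).

For $u\in[-\infty,\infty]$, put $B_u(s)=\mathbb P(L>u,N\le s)$. The right-hand side of (2.1) equals
$$H(u,v)=F_\nu(v)+I_u(v),\qquad I_u(v)=\inf_{s\le v}(B_u-F_\nu)(s).$$
Fix $u<u'$. The function $b=B_u-B_{u'}$ is nonnegative and nondecreasing, so $e=I_u-I_{u'}$ satisfies
$$0\le e(v)\le b(v)=\mathbb P(u<L\le u',N\le v).\tag{A.1}$$
For $v'>v$,
$$I_u(v')\ge\min\Big\{I_{u'}(v)+e(v),\ \inf_{(v,v']}(B_{u'}-F_\nu)+b(v)\Big\}\ge I_{u'}(v')+e(v).$$
Thus $e$ is nondecreasing, which means that $H$ gives nonnegative mass to rectangles.

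The function $H$ is right-continuous in $v$ and vanishes for $v<0$. By (A.1), it is right-continuous in $u$ and continuous at $u=\pm\infty$. We have $H(\infty,\cdot)=0$, and $H(-\infty,\cdot)=F_\nu$ because $F_\mu\ge F_\nu$. Finally,
$$B_u(s)+\nu((s,1])\ge B_u(s)+\mathbb P(N>s)\ge\mathbb P(L>u),$$
with equality at $s=1$. Hence $H(u,1)=\mathbb P(L>u)$.

So $H(u,v)=\mathbb P(L'>u,M'\le v)$ for a pair with $L'\sim L$ and $M'\sim\nu$. By (A.1), for almost every $\ell$ the law of $M'$ given $L'=\ell$ dominates that of $N$ given $L=\ell$. Coupling these conditional laws through their quantile functions produces $M$.

By right-continuity, the infimum defining $H$ can be restricted to rational $s$ and $s=v$. This gives the measurability statement. □

Below, $\mathcal C$ denotes an absolute constant that may change from line to line.

**Lemma 2.** *Under the conditions of Theorem 3, a fixed tree with $K$ leaves satisfies $E\Delta(\mathcal S)\le\mathcal Cc_G^{-1}\sqrt{K/n}$. Moreover,*
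$$E\sup_{\mathcal S}\big[\Delta(\mathcal S)-\mathcal Cc_G^{-1}p(\mathcal S)\big]_+\le\mathcal Cc_G^{-1}n^{-1/2}.$$

*Proof.* Let $\mathcal A$ be the class of sets $\bigcup_lI_l\times\mathcal T_l$, where the $I_l$ are intervals, possibly empty. The tree is either fixed or ranges over all trees with at most $K$ leaves. Let $\mathcal A'=\{B^y:B\in\mathcal A,\ y\ge0\}$. Separating the leaves with positive and negative errors gives
$$\Delta(\mathcal S)\le2\sup_{\mathcal A}|\hat\mu-\mu|+2\sup_{\mathcal A}|\hat\nu-\nu|.$$

*Size of the classes.* Take $r\ge2K$ points. Once they are assigned to leaves, the choices of intervals form a class of VC dimension at most $2K$. By Sauer's lemma, they produce at most $(er/2K)^{2K}$ subsets. The condition $t>y$ contributes a factor $r+1$.

For a fixed tree there are at most $K$ assignments as $y$ varies. For a variable tree there are at most $\{K(d+1)(r+1)\}^K$. Comparing the products with $2^r$ shows that $\mathcal A$ and $\mathcal A'$ have VC dimension at most $w$, where $w=\mathcal CK$ in the first case and $w=\mathcal CK\log\{2(d+1)K\}$ in the second.

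*Decomposition.* Let $\bar F(y)=\mathbb P(T>y)$ and $\sigma(dy)=\mathbb P(\delta=0,Y\in dy)=\bar F(y)G(dy)$. Let $\hat\sigma$ be the empirical version of $\sigma$. By Assumption 1,
$$\nu(B)=\int\frac{F(B^y)}{\bar F(y)}\,\sigma(dy).$$
Let $\tilde\nu(B)$ be the same integral with respect to $\hat\sigma$. Define $\tilde F$ like $\hat F$, with $G$ in place of $\hat G$, and let $\eta$ be the sum of the absolute differences between their weights. Put
$$D_1=\sup_{\mathcal A}|\hat\mu-\mu|,\quad D_2=\sup_{\mathcal A'}|\tilde F-F|,\quad D_3=\sup_I|(\hat\sigma-\sigma)(I)|,\quad D_4=\sup_{\mathcal A}|\tilde\nu-\nu|,$$
and $D=D_1+\dots+D_4$. The sets $\{t>y\}$ belong to $\mathcal A'$, so when $\bar F(y)>0$,
$$\Big|\frac{\hat F(B^y)}{\hat F(T>y)}-\frac{F(B^y)}{\bar F(y)}\Big|\le\min\Big\{1,\frac{2(D_2+\eta)}{\bar F(y)}\Big\}.$$
The right-hand side is nondecreasing in $y$ and takes values in $[0,1]$. Its $\hat\sigma$-integral is therefore at most its $\sigma$-integral plus $D_3$, hence at most $2(D_2+\eta)+D_3$. It follows that
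$$\Delta(\mathcal S)\le4(D+\eta).$$

*Expectations.* Proposition C1 bounds $ED_1$, $ED_2$ and $ED_3$ by $\mathcal Cc_G^{-1}\sqrt{w/n}$. Given $(Y_i,\delta_i)_{i\le n}$, the triple $(M_i,T_i,\mathbf X_i)$ of an open claim has law $F(\cdot\mid T>Y_i)$. Hence $\tilde\nu(B)$ is the conditional expectation of $n^{-1}\sum_i(1-\delta_i)\mathbf 1_B(M_i,Z_i)$. Jensen's inequality and Proposition C1 then give the same bound for $ED_4$. Lemma 3 bounds $E\eta$, and the first assertion follows.

*Uniformity in $K$.* Write $D^{(K)}$ for $D$ when the tree is variable. Changing one observation changes $D^{(K)}$ by at most $4/(nc_G)$. By Proposition C1,
$$E\sup_K\Big[D^{(K)}-ED^{(K)}-\frac4{c_G}\sqrt{\frac Kn}\Big]_+\le\frac4{c_G\sqrt n}\sum_{K\ge1}\int_{\sqrt K}^\infty e^{-2t^2}dt\le\frac{\mathcal C}{c_G\sqrt n}.$$
This proves the second assertion. □

## Appendix B: Technical lemmas

### B.1. Estimated weights

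**Lemma 3.** *Under the conditions of Theorem 3, $E\eta\le c_G^{-1}(2n)^{-1/2}$.*

*Proof.* Let $R(t)=\#\{i:Y_i\ge t\}$, and let $\hat S(t)=1-\hat F(T\le t)$ be the Kaplan–Meier survival function of $T$. Then $R(t)=n\hat S(t-)[1-\hat G(t-)]$.

We use the classical martingale representation of the Kaplan–Meier estimator (Gill (1980)). The process $U=1-(1-\hat G)/(1-G)$, stopped at $\max_iY_i$, is a bounded martingale on $[0,\tau]$, with
$$d\langle U\rangle(t)=\mathbf 1_{R(t)>0}\,\frac{[1-\hat G(t-)]^2}{R(t)[1-G(t)]^3}\,dG(t).$$
Almost surely $U$ does not jump at an uncensored observation, so $\eta=\int|U|\,d(-\hat S)$. Integration by parts gives $\int U^2\,d(-\hat S)\le\int\hat S(t-)\,dU^2(t)$. By the Cauchy–Schwarz inequality,
$$E\eta^2\le E\int_0^\tau\hat S(t-)\,d\langle U\rangle(t)\le\frac1n\int_0^\tau\frac{dG}{(1-G)^3}\le\frac1{2nc_G^2}.\qquad\square$$

### B.2. Approximation by trees

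**Lemma 4.** *For the sequence in Theorem 3(iii), $\limsup_kV(\mathcal S_k)\le R^*$.*

*Proof.* Let $\mu_z^k$ and $\nu_z^k$ be the normalized marginals of the leaf of $\mathcal S_k$ containing $z$. Then $V(\mathcal S_k)=\int V(\mu_z^k,\nu_z^k)\,d\rho$. By martingale convergence, the integral of any fixed bounded Borel function against $\mu_z^k$ or $\nu_z^k$ converges, for almost every $z$, to its integral against $\mu_z$ or $\nu_z$.

Fix $h\in\mathcal H_0$. By (1.1) and (2.2), $J(h;\mu,\nu)$ is the sum of two integrals of this type and of
$$\int\inf_{s\le v}\big\{\mu(\{h>u\}\cap[0,s])+\nu((s,v])\big\}\,\kappa(dv,du).$$
For fixed $(u,v)$, the infimum may be taken over countably many $s$. The upper limit of an infimum is at most the infimum of the limits. Fubini's theorem and Fatou's lemma therefore give
$$\limsup_kJ(h;\mu_z^k,\nu_z^k)\le J(h;\mu_z,\nu_z)\quad\text{for almost every }z.$$
Since $\mathcal H_0$ is countable, the same inequality holds for $V$. The function $V$ is bounded, so Fatou's lemma and Theorem 1(iii) complete the proof. □

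## Appendix C: Concentration inequalities

The first statement below follows from Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996). The second is due to McDiarmid (1989).

**Proposition C1.** *Let $O_1,\dots,O_n$ be i.i.d.*

*(i) Let $\omega$ be a measurable function with values in $[0,b]$, and let $\mathcal A$ be a pointwise measurable class of sets of VC dimension at most $w$, where $w\ge1$. Then*
$$E\sup_{B\in\mathcal A}\Big|\frac1n\sum_{i=1}^n(\omega\mathbf 1_B)(O_i)-E(\omega\mathbf 1_B)(O_1)\Big|\le\mathcal C\,b\sqrt{w/n}.$$

*(ii) If $D=D(O_1,\dots,O_n)$ changes by at most $b/n$ when one argument changes, then $\mathbb P(D>ED+tb/\sqrt n)\le e^{-2t^2}$ for all $t>0$.*
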